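# Computing Saddle Points with Fixed Index under Linking Is Equivalent to Computing Nash Equilibria, at Inverse-Polynomial Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Zhang, Zhang and Zhou interpreted saddle points of prescribed Morse index as pure Nash equilibria of a nonconvex game. We show that a computational equivalence lies behind this interpretation. Consider an efficiently computable potential with bounded, Lipschitz Hessian that satisfies a $k$-dimensional linking condition. In time polynomial in the dimension, the bounds on the data and $1/\varepsilon$, we construct a finite two-player game in which every Nash equilibrium, pure or mixed, yields an $\varepsilon$-approximate saddle point of index $k$. When $k$ is part of the input, a known hardness result for min-max problems gives the converse, so the problem is PPAD-complete. For periodic potentials on $\mathbb R^d$ no linking is needed. Given fewer than $\binom dk$ well-conditioned index-$k$ saddle points, every equilibrium of a similar game yields a new approximate one.

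## 1. Introduction

Saddle points of a potential energy are classified by their Morse index. Those of index one include the transition states of rare events, and those of higher index organize the connections between transition states. A saddle search must therefore find a critical point and also control the signs of its Hessian eigenvalues.

Many methods achieve this locally. Examples are the gentlest ascent dynamics [9], the iterative minimization formulation [12], high-index saddle dynamics [23] and a recent cubic regularization [8]. A global complexity bound is known when the Hessian is uniformly nondegenerate everywhere [22]. On general landscapes, eigenvector-following dynamics can cycle [18].

Gu, Zhang, Zhang and Zhou [15] brought game theory to this problem. Using a superquadratic proximal term, they obtained a game whose pure Nash equilibria correspond to the index-$k$ saddle points. That game is not convex. Nash's theorem does not supply a pure equilibrium for it, and algorithms that always find an equilibrium of a finite game do not apply. This raises the question of whether saddle search with fixed index can really be *reduced* to equilibrium computation.

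There is a reason for doubt. Nash equilibria exist by degree theory, which sees only the parity of the Morse index. Existence theorems that control the index, such as those of Lazer and Solimini [17] and Fang and Ghoussoub [11], use Morse theory or min-max over infinite-dimensional families. Level set methods for general index were studied by Pang [20]. On the complexity side, finding a *first-order* stationary point of a smooth min-max problem on a cube is now known to be as hard as finding a Nash equilibrium [2, 3, 1], following the work of [7] on coupled constraints. Those results say nothing about the index of the point found.

We answer the question at inverse-polynomial accuracy, for efficiently computable potentials with bounded, Lipschitz Hessian.

1. Under a linking condition, finding an approximate index-$k$ saddle point reduces to finding any Nash equilibrium of a two-player game (Theorem 1).
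2. For periodic potentials, the same holds for finding a further saddle point, as long as the known ones are well conditioned and fewer than the Morse lower bound $\binom dk$ (Theorem 2).
3. With $k$ part of the input, Nash equilibrium computation reduces to the first problem (Theorem 3).

The first two results are the main contribution. The third is a short consequence of [3].

The proof pushes a triangulated $k$-dimensional surface downhill. At a critical point of index above $k$, the surface can be pushed aside. At one of index below $k$, its simplices can be flattened until two vertices coincide. A path-following argument then finds a piece of the surface that has not descended. If this piece comes from a flattened simplex, it has a mirror image of opposite orientation, and the path continues from there. The path can therefore stop only at a piece that has passed an approximate saddle point of index $k$.

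We use piecewise linear path following [10], the involution principle of Garsia and Milne [13], and shifted grids as in [4]. Theorem 2 also uses the path exchange of Lindström, Gessel and Viennot [19, 14].

Section 2 gives the background. Section 3 constructs the reductions to Nash equilibrium, and Section 4 proves the converse. Section 5 concludes.

## 2. Background

### 2.1. Saddle Point and Morse Index

Throughout, $1\le k\le d-1$, the number $L\ge d$ is an integer, and $1/\varepsilon\ge L$ is an integer.

**Notations:**

1. $\lambda_1(x)\le\dots\le\lambda_d(x)$ are the eigenvalues of $\nabla^2V(x)$.
2. $\|\cdot\|$ is the Euclidean or operator norm, and $\mathcal B_r(x)$ is the closed ball of radius $r$ about $x$.
3. $\Delta=\{p\in\mathbb R^{k+1}:p_i\ge0,\ \sum_{i=0}^kp_i=1\}$ has vertices $e_0,\dots,e_k$, and $\mathbb T^k=\mathbb R^k/\mathbb Z^k$.

**Definition 1.** A point $x$ is an *$\varepsilon$-saddle of index $k$* if
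$$\|\nabla V(x)\|\le\varepsilon,\qquad \lambda_k(x)\le\varepsilon,\qquad\lambda_{k+1}(x)\ge-\varepsilon .$$

If no eigenvalue lies in $[-\varepsilon,\varepsilon]$, the Hessian at such a point has exactly $k$ negative eigenvalues.

### 2.2. Nash Equilibrium and Path Following

The problem End-of-Line [21] concerns a directed graph whose in-degrees and out-degrees are at most one. Its nodes are bit strings, and circuits compute the successor and predecessor of each node. One source is given. The task is to find any other endpoint, that is, another source or a sink.

PPAD is the class of search problems that reduce to End-of-Line in polynomial time. Our assumptions on $V$ are treated as promises: a reduction must be correct on the inputs that satisfy them. We use two known results.

**Fact 1** ([21, 6, 5]). Finding a Nash equilibrium of a finite two-player game is PPAD-complete. In particular, from an End-of-Line instance one can construct in polynomial time a two-player game, every Nash equilibrium of which can be decoded in polynomial time into a solution.

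**Fact 2** ([3]; see also [1]). The following problem is PPAD-hard. The input is a quadratic polynomial $f(x,y)$ on $[0,1]^{d-k}\times[0,1]^k$ and a tolerance $\delta$, where the coefficients and $1/\delta$ are polynomially bounded in $d$. The task is to find a point of the cube such that
$$\partial_{x_i}f\cdot(t-x_i)\ge-\delta,\qquad \partial_{y_j}f\cdot(t-y_j)\le\delta\qquad\text{for all }i,j\text{ and }t\in[0,1].\tag{2.1}$$

Fact 2 is used only in Section 4.

## 3. Saddle Points from Nash Equilibria

### 3.1. Main Results

**Assumption 1 (Potential Function).**

- (a) $V\in C^2(\mathbb R^d)$, $\|\nabla V(0)\|\le L$, $\|\nabla^2V\|\le L$, and $\nabla^2V$ is $L$-Lipschitz.
- (b) A given deterministic program evaluates $V$, $\nabla V$ and $\nabla^2V$ at a rational point to any requested number of bits, in polynomial time.

**Assumption 2 (Linking).** We are given rational points $a_0,\dots,a_k\in\mathcal B_L(0)$, a rational level $\beta$, and a polynomial-time labeling $\Lambda:\mathbb Q^d\to\{0,\dots,k\}$. With $\sigma(p)=\sum_ip_ia_i$:

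- (a) $V\circ\sigma\le\beta+L$ on $\Delta$, and $V\circ\sigma\le\beta-1/L$ on $\partial\Delta$.
- (b) $\Lambda(\sigma(p))\ne i$ for every rational $p\in\Delta$ with $p_i=0$.
- (c) $V(x)\ge\beta$ whenever all $k+1$ labels occur in $\mathcal B_{1/L}(x)$.

**Remark 1.** For $k=1$ this is the mountain pass geometry. The labels mark the two sides of a barrier, and $a_0,a_1$ are low points on opposite sides. For general $k$ the assumption covers the usual saddle geometry, in which $V$ is higher on a $(d-k)$-dimensional subspace than on the boundary of a $k$-simplex encircling it.

Below, *polynomial* means polynomial in $L$, $1/\varepsilon$ and the length of the input. Since $k<d\le L$, this includes polynomial dependence on the index and the dimension.

**Theorem 1.** *Under Assumptions 1 and 2, one can construct in polynomial time a finite two-player game with the following property. Every Nash equilibrium can be decoded in polynomial time into an $\varepsilon$-saddle $c$ of index $k$ with*
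$$\beta-\varepsilon\le V(c)\le\max_\Delta V\circ\sigma+\varepsilon .$$

**Theorem 2.** *Let $V$ be $\mathbb Z^d$-periodic and satisfy Assumption 1. Let $0\le m<\binom dk$. Let $z_1,\dots,z_m$ be critical points of index $k$, distinct modulo $\mathbb Z^d$, with $|\lambda_i(z_j)|\ge\varepsilon$ for all $i,j$. Suppose each $z_j$ is given to within $\varepsilon/(4L)$.*

*Then one can construct in polynomial time a finite two-player game with the following property. Every Nash equilibrium can be decoded in polynomial time into an $\varepsilon$-saddle of index $k$ at distance more than $\varepsilon/L$ from every set $z_j+\mathbb Z^d$.*

**Corollary 1.** *Suppose in addition that $\|\nabla V(x)\|\le\varepsilon$ implies $|\lambda_i(x)|>\varepsilon$ for all $i$. Then Newton's method, started at the decoded point of either theorem, converges quadratically to an exact nondegenerate saddle point of index $k$. In Theorem 2 this saddle point differs from $z_1,\dots,z_m$ modulo $\mathbb Z^d$.*

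By Fact 1, it suffices to construct End-of-Line instances. The two theorems share one deformation, which we describe first.

### 3.2. Local Moves

Put $n=1$ for Theorem 1 and $n=m+1$ for Theorem 2. Define
$$R=\frac{\varepsilon}{20L},\qquad \kappa=\frac{\varepsilon R}{100},\qquad b=\frac{\kappa}{100Ld^2},\qquad s=\frac b{4(d+1)},$$
$$S=\frac{16L^2(d+3)}{\varepsilon s^2},\qquad T=(nS+1)(d+3)+1 .$$

A mesh size $h$ is chosen last. The notation $O^*(\cdot)$ hides factors that are polynomial in $L$, $1/\varepsilon$ and $n$, and independent of $h$. Every smallness requirement on $h$ below has the form $O^*(\sqrt h)\le1$. We can therefore take $1/h$ to be an integer of polynomial size. All points used will lie within distance $T+1$ of the initial surface, where $\|\nabla V\|=O^*(1)$.

All maps act on rational points and break ties by a fixed rule. Their output thus depends only on the input point.

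**Definition 2.** A map $\psi$ on a set $U$ is a *move* if $\|\psi(x)-x\|\le1$ and the following holds. Let $x_0,\dots,x_k$ have diameter at most $h$. Let each $y_i$ be either $x_i$ or, if $x_i\in U$, the point $\psi(x_i)$. For any $p\in\Delta$, put $x=\sum p_ix_i$ and $y=\sum p_iy_i$. Then
$$V(y)+\frac\varepsilon8\|y-x\|^2\le V(x)+O^*(\sqrt h).\tag{3.1}$$

This is a proximal descent inequality for a whole simplex, even when only some of its vertices are moved.

We will use the following grids. In $\mathbb R^j$, for $0\le i\le j$, *grid $i$ of side $a$* has the walls $x_l\in a(\mathbb Z+i/(j+1))$. The *depth* of a point in a grid is its distance to the nearest wall.

**Lemma 1.** *Every point of $\mathbb R^j$ has depth at least $a/(2(j+1))$ in one of these $j+1$ grids.*

*Proof.* Each coordinate is closer than $a/(2(j+1))$ to a wall of at most one grid. There are only $j$ coordinates. ∎

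A *frame* at $c$ consists of rational orthonormal vectors $q_1,\dots,q_d$ and rationals $\mu_1\le\dots\le\mu_d$ such that $\|\nabla^2V(c)-\sum\mu_iq_iq_i^\top\|\le\varepsilon/20$. A frame can be computed in polynomial time, for example by Jacobi's method with rational rotations. By the choice of $R$,
$$\Big\|\nabla^2V-\sum_i\mu_iq_iq_i^\top\Big\|\le\frac\varepsilon4\quad\text{on }\mathcal B_{4R}(c).\tag{3.2}$$

**Lemma 2 (Spreading).** *Suppose $\mu_j\le-\varepsilon/2$. Put $w_i=4db\,q_i$ for $1\le i\le j$, and $w_0=-\sum_{i=1}^jw_i$. Let $\tilde g(x)$ approximate $\nabla V(x)$ to within $h$, and let $\ell(x)$ minimize $\tilde g(x)\cdot w_\ell$. Then $\psi(x)=x+w_{\ell(x)}$ is a move on $\mathcal B_{R/2}(c)$. Every convex combination of $w_0,\dots,w_j$ that omits one of them has norm at least $2b$.*

*Proof.* The $w_i$ sum to zero and have norm at most $R$. Hence $\tilde g(x_i)\cdot w_{\ell(x_i)}\le0$ at each moved vertex, and
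$$\nabla V(x)\cdot w_{\ell(x_i)}\le(L+1)h.\tag{3.3}$$
The vector $y-x$ is a convex combination of these $w_{\ell(x_i)}$ and $0$. It lies in the span of $q_1,\dots,q_j$, where the Hessian is at most $-\varepsilon/4$ by (3.2). Taylor's formula gives (3.1).

Now let $t_0,\dots,t_j$ be convex weights, one of which is zero. Another is at least $1/j$, so $|t_i-t_0|\ge1/(2j)$ for some $i$. The $q_i$-coordinate of $\sum t_lw_l$ is $4db(t_i-t_0)$, which has absolute value at least $2b$. ∎

**Lemma 3 (Collapsing).** *Suppose $\mu_{j+1}\ge\varepsilon/2$, and let $P$ be the span of $q_{j+1},\dots,q_d$. Write points as $c+u+v$ with $u\in P^\perp$ and $v\in P$. For $\|u\|\le R$, put*
$$\zeta(u)=\operatorname*{argmin}_{v\in P,\ \|v\|\le R}V(c+u+v).$$
*There is a polynomial-time move $\psi$ on $\mathcal B_{R/2}(c)$ with*
$$\psi(c+u+v)=c+u+\zeta(u)+O^*(h)$$
*that takes at most $j+1$ values on any set of diameter at most $h$.*

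*Proof.* By (3.2), the function being minimized is $\varepsilon/4$-strongly convex. Hence $\zeta$ is well defined and $4L/\varepsilon$-Lipschitz. Projected gradient descent computes in polynomial time a rational $\tilde\zeta$ within $h$ of $\zeta$.

Identify $P^\perp$ with $\mathbb R^j$ through the frame, and take the grids of side $4(j+1)h$. Given $u$, choose the first grid in which $u$ has depth at least $2h$; one exists by Lemma 1. Let $\nu(u)$ be the center of the cube of that grid containing $u$. If $j=0$, put $\nu=0$.

Two points within distance $h$ that choose the same grid lie in the same cube. So $\nu$ takes at most $j+1$ values on a set of diameter at most $h$. Also $\nu(u)=u+O^*(h)$. Define
$$\psi(c+u+v)=c+\nu(u)+\tilde\zeta(\nu(u)).$$

It remains to prove (3.1) when some vertex is moved. Write $x=c+u+v$, and let $t$ be the total weight of the moved vertices. Then $y=y'+O^*(h)$, where
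$$y'=c+u+v+t(\zeta(u)-v).$$
Along the segment from $c+u+\zeta(u)$ to $x$, the function $V$ is nondecreasing and $\varepsilon/4$-strongly convex. The point $y'$ lies on this segment, so $V(x)\ge V(y')+\frac\varepsilon8\|x-y'\|^2$. Replacing $y'$ by $y$ costs $O^*(h)$. ∎

Now take the $d+1$ grids of side $b$ in $\mathbb R^d$. For a cube $Q$ with center $c$, compute a frame at $c$ and a vector $\tilde g$ within $\kappa/10$ of $\nabla V(c)$. Define $\psi_Q$ by the first case that applies.

1. If $\|\tilde g\|\ge\kappa$, translate by a negative multiple of $\tilde g$ whose length lies in $[b,2b]$.
2. If $\mu_{k+1}\le-\varepsilon/2$, use Lemma 2 with $j=k+1$.
3. If $\mu_k\ge\varepsilon/2$, use Lemma 3 with $j=k-1$.
4. Otherwise call $Q$ *terminal*, and let $\psi_Q$ be the identity.

**Lemma 4.** *Each $\psi_Q$ is a move on $Q$. The center of a terminal cube is an $\varepsilon$-saddle of index $k$, with gradient norm at most $2\kappa$. If $Q$ is not terminal and all $k+1$ vertices in Definition 2 are moved, then either $\|y-x\|\ge b$ or two of the $y_i$ coincide.*

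*Proof.* In case 1, the points involved lie within $4db$ of $c$, where $\|\nabla V-\tilde g\|\le\kappa/2$. Hence $V(y)\le V(x)-\frac\kappa2\|y-x\|$. This implies (3.1), because $\|y-x\|\le2b$. If all vertices are moved, then $\|y-x\|\ge b$.

In case 2 there are $k+2$ vectors $w_i$ and only $k+1$ vertices. One vector is omitted, so $\|y-x\|\ge2b$.

In case 3 the $k+1$ vertices have at most $k$ images.

In case 4 the bounds on $\tilde g$, $\mu_k$ and $\mu_{k+1}$ give the claim, by Weyl's inequality. ∎

### 3.3. Iterative Deformation

We define maps $\varphi_1,\dots,\varphi_T$ of $\mathbb Q^d$, one for each *round*. The first $T-1$ rounds form $nS+1$ *sweeps* of $d+3$ rounds each. The last map $\varphi_T$ is the identity.

The first $d+1$ rounds of a sweep use the $d+1$ grids in turn. In such a round, a point of a cube $Q$ is moved by $\psi_Q$ if it is *active* and has depth greater than $h$. All other points stay fixed. The last two rounds of a sweep are the identity for Theorem 1. For Theorem 2 they are moves near the known saddle points, defined in Section 3.5.

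In each round, the moved points of a set of diameter at most $h$ are all treated by a single move.

The initial surface $\gamma_0$, its domain $X$, and the active points are as follows.

- **Linking case.** Take $X=\Delta$ and $\gamma_0=\sigma$, and let $\mathcal K_0$ be the trivial triangulation. A point is active if its energy, computed to within $\varepsilon/10$, is at least $\beta-\varepsilon/2$.
- **Periodic case.** Take $X=\mathbb T^k$, with the Freudenthal triangulation $\mathcal K_0$ of mesh $1/3$. Let $\gamma_0$ be the inclusion of a coordinate subtorus into $\mathbb T^d$. We work with lifts to $\mathbb R^d$ on each simplex. All points are active. We reduce arguments modulo $\mathbb Z^d$ before evaluating $V$ or its derivatives. Since $1/b$ is an integer, every $\varphi_t$ then commutes with integer translations.

Let $\mathcal K_t$ be the $N$-fold barycentric subdivision of $\mathcal K_{t-1}$, where $N$ is the least integer with $(2L+3)(k/(k+1))^N\le h$. Let $\gamma_t$ be affine on the simplices of $\mathcal K_t$, with
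$$\gamma_t(p)=\varphi_t(\gamma_{t-1}(p))\quad\text{at every vertex }p\text{ of }\mathcal K_t.\tag{3.4}$$

By induction, every simplex of $\mathcal K_t$ has image of diameter at most $h$ under $\gamma_{t-1}$, and at most $3$ under $\gamma_t$. In the linking case, Assumption 2(a) makes the points of $\sigma(\partial\Delta)$ inactive. Hence $\gamma_t=\sigma$ on $\partial\Delta$ for all $t$.

Let $\tau$ be a $k$-simplex of $\mathcal K_T$. Its *ancestor* $\tau^t$ is the $k$-simplex of $\mathcal K_t$ containing it. We call $\tau$ *folded* if, for some $t$, two vertices of $\tau^t$ have the same image in $\mathbb R^d$ under $\gamma_t$.

The *trajectory* of $\tau$ is the sequence $x^t=\gamma_t(p)$, where $p$ is the barycenter of $\tau$. A sweep is *short* for $\tau$ if the sum of $\|x^t-x^{t-1}\|^2$ over its rounds is less than $s^2/(d+3)$. By the Cauchy–Schwarz inequality, the trajectory travels less than $s$ during a short sweep.

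Although $\mathcal K_T$ is exponentially large, its local data can be computed in polynomial time:

- A $k$-simplex is encoded by a simplex of $\mathcal K_0$ and $NT$ permutations of $\{0,\dots,k\}$.
- Its neighbor across a facet is found either by a transposition in the last permutation, or recursively from a neighbor of its parent.
- The images of its ancestors follow from (3.4), with $k+1$ evaluations of $\varphi_t$ per round.
- Each round adds polynomially many bits to a common denominator of these images.

**Proposition 1.** *Let $\tau$ be an unfolded $k$-simplex of $\mathcal K_T$. In the linking case, suppose also that $V(x^T)\ge\beta$. Then all but at most $S$ sweeps are short for $\tau$. During each short sweep, the trajectory stays in a terminal cube.*

*Proof.* Both $\gamma_{t-1}$ and $\gamma_t$ are affine on $\tau^t$. So (3.1) gives
$$V(x^t)+\frac\varepsilon8\|x^t-x^{t-1}\|^2\le V(x^{t-1})+\theta,\qquad T\theta\le\frac\varepsilon{10},\tag{3.5}$$
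where the second bound holds by the choice of $h$.

We have $V(x^0)-V(x^T)\le L^2$. In the linking case this follows from Assumption 2(a). In the periodic case the oscillation of $V$ is at most $Ld/8$. Summing (3.5) gives
$$\sum_t\|x^t-x^{t-1}\|^2\le16L^2/\varepsilon,$$
so at most $S$ sweeps are not short.

In the linking case, (3.5) also gives
$$\beta-\varepsilon/10\le V(x^t)\le V(x^0)+\varepsilon/10\quad\text{for all }t.\tag{3.6}$$
Hence all points within $h$ of the trajectory are active.

Consider a short sweep. By Lemma 1, its starting point has depth at least $2s$ in a cube $Q$ of some grid. The trajectory keeps depth greater than $s$ in $Q$ throughout the sweep. In the round that uses this grid, all vertices of the ancestor of $\tau$ are therefore moved by $\psi_Q$. The trajectory moves by less than $s<b$, and no two vertex images coincide. By Lemma 4, $Q$ is terminal. ∎

### 3.4. Algorithm and Proof of Theorem 1

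It remains to find an unfolded simplex to which Proposition 1 applies. We use two maps $f_0,f_1:X\to X$, affine on the simplices of $\mathcal K_T$, and a point $\omega\in X$.

- **Linking case.** Let $f_0$ be the identity, and let $f_1(p)=e_{\Lambda(\gamma_T(p))}$ at the vertices. Take $\omega$ near the barycenter of $\Delta$. By Assumption 2(b), both maps send every facet of $\Delta$ into itself.
- **Periodic case.** Let $\gamma_0$ use the coordinate set $I$, and let $J$ be any set of $k$ coordinates. Put $f_0=\mathrm{pr}_J\circ\gamma_0$ and $f_1=\mathrm{pr}_J\circ\gamma_T$. Take $\omega$ near $(\frac12,\dots,\frac12)$. If $I=J$, then $f_0$ is the identity. If $I\ne J$, one coordinate of $f_0$ vanishes, so $f_0$ misses $\omega$.

A *hit* is a $k$-simplex $\tau$ of $\mathcal K_T$ with $\omega\in f_1(\tau)$. Its *sign* is the orientation sign of $f_1|_\tau$. The next lemma is the standard path-following construction [10].

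**Lemma 5.** *For a suitable $\omega$ of polynomial bit length, there is a directed graph $\Gamma$ with in-degrees and out-degrees at most one, whose nodes and neighbors can be recognized and computed in polynomial time. Its sinks are the positive hits. Its sources are the negative hits and, when $f_0$ is the identity, one additional known node $o$.*

*Proof.* Order the vertices of $\mathcal K_T$ lexicographically, using representatives in $[0,1)^k$ for the torus. Take the resulting staircase triangulation of $X\times[0,1]$. Let $F$ be the piecewise affine homotopy from $f_0$ to $f_1$ on it. In the periodic case $F$ is defined through the lifts, whose difference is periodic.

Perturb the chosen center by $(\eta,\eta^2,\dots,\eta^k)$ in affine coordinates, where $\eta=2^{-B}$ and $B$ is a sufficiently large polynomial. All vertex values have polynomial bit length. Hence the resulting $\omega$ avoids the image of every simplex of dimension less than $k$.

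Then $F^{-1}(\omega)$ is a compact oriented polygonal one-manifold. It avoids $\partial X\times[0,1]$, which $F$ maps into $\partial X$. In each $(k+1)$-simplex, each lift of $\omega$ contributes either nothing or one segment joining the interiors of two facets. Take the endpoints of these segments as nodes and the oriented segments as edges. Neighbors are found by solving linear systems.

The boundary of this manifold consists of the preimages of $\omega$ under $f_0$ and $f_1$. Orient it so that it enters at the positive preimages under $f_0$ and leaves at the positive preimages under $f_1$. Each hit contains exactly one preimage; in the periodic case this holds because its image has diameter at most $h$. ∎

The index enters through the following cancellation.

**Lemma 6 (Mirror Pairing).** *There is a polynomial-time, sign-reversing involution on the folded hits.*

*Proof.* Let $\tau$ be a folded hit. Take the first $t$ at which two vertices of $\tau^t$ have the same image, and the first such pair. Let $r$ be the affine involution of $\tau^t$ that exchanges these two vertices and fixes the others. It reverses orientation and preserves every iterated barycentric subdivision of $\tau^t$. It also satisfies $\gamma_t\circ r=\gamma_t$.

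The maps $\varphi_{t'}$ depend only on the position of a vertex. By (3.4) and induction, $\gamma_{t'}\circ r=\gamma_{t'}$ on $\tau^t$ for all $t'\ge t$. Therefore $f_1\circ r=f_1$ on $\tau^t$, and $r(\tau)$ is a hit of the opposite sign.

The simplices $\tau$ and $r(\tau)$ have the same ancestors up to time $t$. So the same rule sends $r(\tau)$ back to $\tau$. ∎

> **Algorithm 1 (Path following with reflections, linking case).**
>
> 1. Start at the node $o$ of $\Gamma$.
> 2. Follow $\Gamma$ until it reaches a hit $\tau$.
> 3. If $\tau$ is folded, replace it by its mirror image and return to step 2.
> 4. Otherwise, return the center of a terminal cube met by the trajectory of $\tau$.

**Proof of Theorem 1.** Add to $\Gamma$ an edge from every positive folded hit to its mirror image. By Lemmas 5 and 6, the result is an End-of-Line instance with source $o$. Its other endpoints are exactly the unfolded hits.

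Let $\tau$ be any of them. Since $f_1(\tau)$ contains an interior point of $\Delta$, the vertices of $\gamma_T(\tau)$ carry all $k+1$ labels. These vertices lie within $h\le1/L$ of $x^T$, because $\varphi_T$ is the identity. Assumption 2(c) gives $V(x^T)\ge\beta$.

By Proposition 1, some $x^t$ lies in a terminal cube, which we find by computing the trajectory. Its center $c$ is an $\varepsilon$-saddle of index $k$ by Lemma 4. Moreover,
$$|V(c)-V(x^t)|\le(2\kappa+Lb\sqrt d)\,b\sqrt d\le\varepsilon/2 .$$
The energy bounds now follow from (3.6). Fact 1 turns the End-of-Line instance into the required game. ∎

Algorithm 1 follows the path that starts at $o$ in this instance, so it terminates.

### 3.5. Generalization to Several Saddle Points

For Theorem 2 we deform $n=m+1$ coordinate tori at once. If all of them are held up by known saddle points, then two are held up by the same one. We arrange that such configurations also cancel in pairs.

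First we define the last two rounds of each sweep. Taylor's formula gives
$$\|\nabla V(x)\|\ge\frac\varepsilon2\|x-z_j\|\quad\text{whenever }\|x-z_j\|\le\varepsilon/L=20R.\tag{3.7}$$
Use Newton's method to compute $c_j$ within $h$ of $z_j$. A frame at $c_j$ has $\mu_k\le-\varepsilon/2$ and $\mu_{k+1}\ge\varepsilon/2$. By (3.7), the balls $\mathcal B_{R/2}(c_j)$ and their integer translates are more than $h$ apart.

Outside these balls, the two rounds are the identity. On each ball they act as follows.

- The first round applies Lemma 3, with $P$ spanned by $q_{k+1},\dots,q_d$.
- The second round applies Lemma 2, with the vectors $w_0,\dots,w_k$. There is one modification: if $\|x-c_j\|\le\sqrt h$, the image of $x$ is $c_j+w_{\ell(x)}$.

The modification changes the map by at most $\sqrt h$, so (3.1) still holds. Let $\Sigma_j$ be the simplex with vertices $c_j+w_0,\dots,c_j+w_k$.

**Lemma 7.** *Suppose that during a short sweep the trajectory of $\tau$ lies in a terminal cube whose center is within $\varepsilon/L$ of $z_j+\mathbb Z^d$. If the sweep ends with round $t$, then $\gamma_t(\tau^t)$ is an integer translate of $\Sigma_j$.*

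*Proof.* After an integer translation, (3.7) puts the center within $4\kappa/\varepsilon=R/25$ of $z_j$. So the trajectory stays within $R/4$ of $z_j$ during the sweep. In both of the last two rounds, all vertices of the ancestor are therefore moved.

After the collapsing round, Lemma 3 gives $x^{t-1}=c_j+u+\zeta(u)+O^*(h)$ for some $u$. Since $x^{t-1}$ is within $R/4$ of $z_j$, the minimizer $\zeta(u)$ is interior. Hence the $P$-component of $\nabla V(x^{t-1})$ is $O^*(h)$.

In the spreading round, all $k+1$ vectors $w_i$ are used. Otherwise the trajectory would move by at least $2b-\sqrt h>s$. By (3.3),
$$\nabla V(x^{t-1})\cdot w_i\le(L+1)h\quad\text{for }i=0,\dots,k.$$
These numbers sum to zero, so each is $O^*(h)$ in absolute value. Thus the $P^\perp$-component of the gradient is also $O^*(h)$.

By (3.7), $\|x^{t-1}-z_j\|=O^*(h)$. All vertices entering the last round therefore lie within $\sqrt h$ of $c_j$. They are sent to the $k+1$ vertices of $\Sigma_j$. ∎

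**Proof of Theorem 2.** Choose distinct $k$-element coordinate sets $I_1,\dots,I_n$. For each pair $(a,a')$, let $\Gamma_{a,a'}$ be the graph of Lemma 5 with $I=I_a$ and $J=I_{a'}$. We use the same $\omega$ for all pairs. The graph $\Gamma_{a,a'}$ has the extra source $o$ exactly when $a=a'$.

A *configuration* is a tuple $(\pi;\tau_1,\dots,\tau_n)$, where $\pi$ is a permutation of $\{1,\dots,n\}$ and each $\tau_a$ is a hit of $\Gamma_{a,\pi(a)}$. Its sign is $\operatorname{sgn}\pi\prod_a\operatorname{sgn}\tau_a$.

*Step 1: a graph whose endpoints are the configurations.* Take as nodes the tuples
$$(\pi,a,v,\tau_{a+1},\dots,\tau_n),$$
where $\pi$ fixes $1,\dots,a-1$, the entry $v$ is a node of $\Gamma_{a,\pi(a)}$, and each $\tau_i$ is a hit of $\Gamma_{i,\pi(i)}$. The edges are those of $\Gamma_{a,\pi(a)}$ acting on $v$. We reverse them when
$$\epsilon:=\operatorname{sgn}\pi\prod_{i>a}\operatorname{sgn}\tau_i=-1.$$

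For $a<n$ and $\pi(a)=a$, identify
$$(\pi,a,o,\tau_{a+1},\dots,\tau_n)\quad\text{with}\quad(\pi,a+1,\tau_{a+1},\dots,\tau_n).$$
If $\epsilon=1$, the first node is a source and the second is a sink. If $\epsilon=-1$, the roles are reversed. In both cases the identified node is not an endpoint.

The remaining endpoints are the known source $(\mathrm{id},n,o)$ and the configurations. Positive configurations are sinks and negative ones are sources.

*Step 2: pairing configurations.* If some $\tau_a$ is folded, apply Lemma 6 to the first such simplex. This is a sign-reversing involution on these configurations.

Suppose instead that all the $\tau_a$ are unfolded. Say that $a\ne a'$ *meet at time $t$* if the vertex images of $\tau_a^t$ and $\tau_{a'}^t$ agree as sets, up to one integer translation. If there is a meeting, take the earliest time and then the first pair. Let $\iota:\tau_a^t\to\tau_{a'}^t$ be the affine bijection that matches the vertex images.

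The map $\iota$ respects barycentric subdivision. By (3.4) and periodicity, it matches the two deformations modulo $\mathbb Z^d$ at all later times. Replace $(\tau_a,\tau_{a'})$ by $(\iota^{-1}\tau_{a'},\iota\tau_a)$, and exchange $\pi(a)$ with $\pi(a')$. The result is again a configuration of unfolded hits.

The orientation sign of $\iota$ enters its sign twice, and $\operatorname{sgn}\pi$ changes once. So the sign is reversed. All ancestors up to time $t$ are unchanged, so repeating the operation restores the original configuration.

Add an edge from each paired positive configuration to its partner. This gives an End-of-Line instance whose solutions are the configurations with no fold and no meeting.

*Step 3: decoding.* Take such a configuration. There are $nS+1$ sweeps, so by Proposition 1 one of them is short for all of $\tau_1,\dots,\tau_n$. During that sweep, each trajectory lies in a terminal cube.

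Suppose all $n$ centers were within $\varepsilon/L$ of known saddle points. Since $n>m$, two of them would be near the same $z_j$ modulo $\mathbb Z^d$. By Lemma 7 the two would meet at the end of the sweep, a contradiction.

One center is therefore the required point. We can recognize it in polynomial time, because by (3.7) the distance from a terminal center to a known saddle point is either at most $R/25$ or more than $20R$. Fact 1 supplies the game. ∎

**Proof of Corollary 1.** At the decoded point $c$, the Hessian has exactly $k$ negative eigenvalues and an inverse of norm less than $1/\varepsilon$. Also $\|\nabla V(c)\|\le2\kappa=\varepsilon^2/(1000L)$.

By the Newton–Kantorovich theorem, Newton's method converges quadratically to a critical point within $4\kappa/\varepsilon=R/25$ of $c$. Over this distance the eigenvalues change by less than $\varepsilon$, so the limit is nondegenerate of index $k$. In Theorem 2 the limit is new, because $c$ is more than $20R$ from every known saddle point. ∎

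## 4. Nash Equilibria from Saddle Points

**Theorem 3.** *With $k$ part of the input, and with $L$ and $1/\varepsilon$ written in unary, finding an $\varepsilon$-saddle of index $k$ under Assumptions 1 and 2 is PPAD-complete. It is therefore polynomial-time equivalent to finding a Nash equilibrium of a finite two-player game.*

*Proof.* Theorem 1 gives membership. For hardness, take $f$ and $\delta\le1$ as in Fact 2. Let $A\ge1$ be a polynomial bound on $|f(0)|$, $\|\nabla f(0)\|$ and $\|\nabla^2f\|$.

Let $\chi$ vanish on $[0,1]$ and satisfy $\chi''(t)=\min\{\operatorname{dist}(t,[0,1]),1\}$. Define
$$V(x,y)=f(x,y)+\rho\sum_i\chi(x_i)-\rho\sum_j\chi(y_j),\qquad\rho=\frac{32A^3d^2}{\delta^2}.$$
Assumption 1 holds for every sufficiently large polynomial $L$. Take $\varepsilon=1/L\le\delta/2$.

*Linking.* We have $t^2/8-1/2\le\chi(t)\le t^2/2$ and $|f(z)|\le2A(1+\|z\|^2)$. These bounds give
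$$V(x,y)\ge-2\rho d=:\beta\quad\text{if }\|y\|\le1,\qquad\qquad V(0,y)\le\rho d-\frac\rho{16}\|y\|^2 .$$

For $1\le i\le k$, let $a_i$ be $16d^2$ times the $i$-th coordinate vector of the $y$-space. Put $a_0=-\sum_{i\ge1}a_i$. On $\sigma(\Delta)$ we have $y_i=16d^2(p_i-p_0)$. As in Lemma 2, this gives $\|y\|\ge8d$ on $\sigma(\partial\Delta)$. Hence Assumption 2(a) holds once $L\ge3\rho d$.

Let $\Lambda(x,y)$ be the position of a largest entry of $(0,y_1,\dots,y_k)$, counted from $0$. On $\sigma(\Delta)$ it selects a largest $p_i$, so Assumption 2(b) holds.

If all labels occur within $1/L$ of $(x,y)$, then $|y_i|\le1/L$ for every $i$. So $\|y\|\le1$, and Assumption 2(c) holds.

*Decoding.* Suppose $\|\nabla V(x,y)\|\le\varepsilon$. Let $r$ be the largest distance of a coordinate from $[0,1]$. At that coordinate,
$$\frac\rho2\min\{r^2,r\}\le\rho|\chi'|\le1+\|\nabla f\|\le4Ad\max\{1,r\}.$$
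Thus $r<1$ and $r^2\le8Ad/\rho$. Projecting $(x,y)$ onto the cube therefore changes $\nabla f$ by at most $A\sqrt d\,r\le\delta/2$.

The derivative $\chi'$ is nonpositive below $0$, zero on $[0,1]$, and nonnegative above $1$. Together with $\|\nabla V\|\le\delta/2$, this shows that the projected point satisfies (2.1). ∎

The decoding used only the gradient condition. Under these assumptions, finding an approximate critical point of index $k$ is thus polynomial-time equivalent to finding any approximate critical point.

## 5. Conclusion

Under linking, for potentials satisfying Assumption 1 and at inverse-polynomial accuracy, saddle search with fixed index reduces to Nash equilibrium computation. The two problems are equivalent when the index is part of the input. For periodic potentials satisfying the nondegeneracy condition of Corollary 1, solving $m$ games produces $m$ distinct index-$k$ saddle points, for any $m\le\binom dk$.

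The results have three limitations.

- The games come from a complexity reduction. They are not the small game of [15], and Algorithm 1 may take exponentially many steps.
- The hardness statement lets $k$ grow with $d$.
- The construction is polynomial in $1/\varepsilon$ rather than in $\log(1/\varepsilon)$. This is unlikely to be removable without a nondegeneracy assumption: at exponentially small tolerance, finding a stationary point of a bounded function with Lipschitz gradient is already PLS-complete [16].
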